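# Sufficient Conditions for Exact Relaxation in Direct Current Networks with Voltage Upper Bounds and Must-Run Generation

Claude

*Autonomous unpublished manuscript*

**Abstract—** The second-order cone programming (SOCP) relaxation of optimal power flow (OPF) in direct current networks is known to be exact when voltages have no upper bounds and the cost at the swing bus is strictly increasing. We treat upper bounds that may be nonuniform and binding, together with generation that cannot be curtailed. For mesh networks, we prove exactness under an a priori test that compares marginal cost ratios with current division factors. For tree networks, we tighten the upper bounds without losing any feasible point. The tightened relaxation of a feasible problem is exact if costs are strictly increasing, a loading condition holds, and the voltage profile of each feeder at minimum injection can be placed within the limits. With nondecreasing costs it still gives the optimal value, and OPF becomes NP-hard if the tree assumption or any one of these three conditions is removed.

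## I. Introduction

In the optimal power flow (OPF) problem, an operator chooses the cheapest power injections that respect the physics and the limits of a network. The problem is nonconvex even in direct current (DC) networks, where all quantities are real. A global optimum can nevertheless be computed whenever a convex relaxation is exact.

Gan and Low [1] proved that the second-order cone programming (SOCP) relaxation is exact in any DC network without voltage upper bounds, if the cost at the swing bus is strictly increasing. Later work allows binding upper bounds if they are equal at all buses and no bus is required to inject power [2], [3].

These results leave out a common cause of overvoltage: a generator that cannot be curtailed reaches its voltage limit. The relaxation may then dispose of power through fictitious line losses. The established remedy is to shrink the feasible set until this cannot happen [2], [4], [5], which may exclude the true optimum.

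### Summary

We identify when fictitious losses can be replaced, at a profit, by curtailment at other buses. This gives three results.

First, we prove that *in a mesh network with strictly increasing swing bus cost, the relaxation is exact if every bus with a finite voltage upper bound has a strictly increasing cost and passes an a priori test* (Theorem 1). This contains the main theorem of [1] and the uniform-bound condition for networks with a swing bus. It also covers must-run generators that operate at their voltage limits.

Second, we prove that *in a tree network the test can be enforced without losing any feasible point* (Theorem 2). One sweep from the leaves lowers the voltage upper bounds and either detects infeasibility or makes the relaxation exact, even where the original relaxation is inexact. This needs strictly increasing costs and two conditions on the minimum injections. Line limits can be added if the network can be operated at minimum injection and the limits exceed an explicit threshold (Theorem 3).

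Third, we prove that *none of the four hypotheses of the tree result can be dropped*: for nondecreasing costs, removing any one of them makes OPF NP-hard (Theorem 4). In particular, a single finite voltage upper bound makes the problem of [1] NP-hard.

## II. The optimal power flow problem

### A. Power flow model

We use the model of [1]. The network is a connected graph on the buses $\mathcal N=\{0,\dots,n\}$, and $\mathcal N^+=\mathcal N\setminus\{0\}$. Line $i\sim j$ has conductance $y_{ij}>0$, and $y_{ij}=0$ for nonadjacent buses. The swing bus $0$ has a fixed voltage $V_0>0$. With $L$ the weighted Laplacian, positive voltages $V$ produce the injections
$$P_i(V):=V_i(LV)_i=V_i\sum_{j\sim i}y_{ij}(V_i-V_j),\qquad i\in\mathcal N .$$

Vector inequalities and the maximum $X\vee Y$ are componentwise. We will often use the following immediate fact. If $X_i=Y_i>0$ and $X_j\le Y_j$ for all $j\sim i$, then
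$$P_i(X)\ge P_i(Y),\quad\text{with equality only if } X_j=Y_j\text{ for all }j\sim i. \tag{1}$$

### B. The OPF problem

Let $C(p)=\sum_{i\in\mathcal N}f_i(p_i)$ with real-valued $f_i$. The problem is

**OPF:** minimize $C(P(V))$ subject to
$$\underline p_i\le P_i(V)\le\overline p_i,\qquad i\in\mathcal N^+, \tag{2}$$
$$\underline V_i\le V_i\le\overline V_i,\qquad i\in\mathcal N^+. \tag{3}$$

We assume $\underline V_i>0$, and allow $\underline p_i=-\infty$, $\overline p_i=\infty$ and $\overline V_i=\infty$. A bus with $\underline p_i>0$ is a must-run generator. For $i\in\mathcal N^+$, monotonicity of $f_i$ always refers to the interval $[\underline p_i,\overline p_i]$, so it is automatic when the injection is fixed.

Replacing the products $V_iV_j$ by variables $W_{ij}$ gives the relaxation of [1], [6].

**SOCP:** minimize $C(p)$ over $(p,W)$ subject to $W_{00}=V_0^2$ and
$$\begin{aligned}
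&p_i=\sum_{j\sim i}y_{ij}(W_{ii}-W_{ij}), && i\in\mathcal N,\\
&\underline p_i\le p_i\le\overline p_i,\quad \underline V_i^2\le W_{ii}\le\overline V_i^2, && i\in\mathcal N^+,\\
&0\le W_{ij}=W_{ji}\le\sqrt{W_{ii}W_{jj}}, && i\sim j .
\end{aligned}$$

For a feasible point, put $V^W_i:=\sqrt{W_{ii}}$. Then
$$p_i-P_i(V^W)=\sum_{j\sim i}y_{ij}\big(\sqrt{W_{ii}W_{jj}}-W_{ij}\big)\ge0,\qquad i\in\mathcal N. \tag{4}$$
The point is *tight* if $W_{ij}=\sqrt{W_{ii}W_{jj}}$ on every line. Tight points correspond bijectively to feasible points of OPF, with equal cost.

**Definition 1.** SOCP is *exact* if all its optimal solutions are tight. It has *no gap* if, for each of its feasible points, OPF has a feasible point of no greater cost.

Without a gap, the two problems are feasible together and have the same optimal value. SOCP is a convex program when the $f_i$ are convex, but our proofs do not use convexity.

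### C. Related work

In the present model, the known conditions for DC networks read as follows.

**Proposition 1** ([7]). *SOCP is exact if all $f_i$ are strictly increasing and all $\underline p_i=-\infty$.*

**Proposition 2** ([1, Theorem 2]). *SOCP is exact if $f_0$ is strictly increasing and all $\overline V_i=\infty$.*

**Proposition 3** ([2], [3]). *SOCP is exact if all $f_i$ are strictly increasing, $V_0\le\overline V_1=\dots=\overline V_n$, and all $\underline p_i\le0$.*

Reference [2] assumes $\underline p_i<0$. Reference [3] allows equality and also treats networks without a swing bus, which we do not consider. Its result on line limits requires that the injection lower bounds be inactive at both ends of each congested line.

For alternating current (AC) trees, exactness is obtained in [4], [5] by adding conservative constraints, and certified region by region at a KKT point in [8]. Bound tightening is a standard way to strengthen OPF relaxations [9], and eliminating subtrees from the leaves is the basis of the global method in [10]. Our sweep draws on both ideas. What we add is a proof that a particular tightening makes the relaxation exact.

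Lemmas 1 and 2 below are versions of familiar monotonicity arguments for high-voltage solutions; see [11], [12]. The use of subset sums on stars in Theorem 4 follows the AC hardness proof of [13].

## III. A sufficient condition for mesh networks

Suppose bus $i$ is at its voltage upper bound and cannot deliver its minimum injection. Curtailing another bus $j$ makes room for it, but also raises the import at the swing bus. We quantify both effects.

**Cost ratios.** Let $f_0$ be strictly increasing, and let $J\subseteq\mathcal N^+$ be a set of buses with strictly increasing costs. For each $j\in J$, choose $\beta_j\ge0$ such that either $\beta_j=0$ or
$$f_j(s)-f_j(t)>\beta_jc_0(s-t)\qquad\text{for }\underline p_j\le t<s\le\overline p_j. \tag{5}$$
Here $c_0$ is a Lipschitz constant of $f_0$ on the values of $p_0$ that are feasible for SOCP. It is not needed if all $\beta_j=0$.

**Relief regions.** When $\underline p_j$ is finite, put $d_j:=\max\{-\underline p_j,0\}/\underline V_j^2$. For a set $R\subseteq\mathcal N^+$ of such buses, define
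$$M_R:=L_R-\operatorname{diag}(d_j)_{j\in R},$$
where $L_R$ is the principal submatrix of $L$. The off-diagonal entries of $M_R$ are nonpositive. Hence, if $M_R$ is positive definite, its inverse is entrywise nonnegative [14, Ch. 6].

**Definition 2.** Let $\overline V_i<\infty$. A possibly empty set $R\subseteq\mathcal N^+\setminus\{i\}$ is a *relief region* of bus $i$ if:

- **R1** Every line leaving $R$ ends at $0$ or at $i$.
- **R2** $\underline p$ is finite on $R$, and $M_R$ is positive definite.
- **R3** Some vector $\Phi$ on $R\cup\{0,i\}$, with $\Phi_0=V_0$ and $\Phi_i=\overline V_i$, satisfies $\underline V_j\le\Phi_j\le\overline V_j$ and $P_j(\Phi)\le\underline p_j$ for $j\in R$.

Given a relief region, define
$$h:=M_R^{-1}(y_{0j})_{j\in R},\qquad K_i:=\{j\in R\cap J:\ V_0h_j\le\beta_j\underline V_j\}. \tag{6}$$
If $d=0$, then $h_j$ is the fraction of a current injected at $j$ that reaches the swing bus when buses $0$ and $i$ are grounded. Thus $K_i$ consists of buses whose curtailment saves more than the extra import costs.

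**Definition 3.** Bus $i$ *passes the test* if it has a relief region for which $P_i(V)\ge\underline p_i$ holds for every $V$ satisfying (3) and
$$V_i=\overline V_i,\qquad P_j(V)\le\underline p_j\ \ (j\in K_i),\qquad P_j(V)\le\overline p_j\ \ (j\in\mathcal N^+\setminus K_i).$$

Each $P_j$ is convex in the squared voltages. For a given region, the test is therefore a convex program in the problem data.

**Theorem 1.** *Let $f_0$ be strictly increasing. If every bus $i\in\mathcal N^+$ with $\overline V_i<\infty$ lies in $J$ and passes the test, then SOCP is exact and has no gap.*

*SOCP still has no gap if $f_0$ and the $f_j$, $j\in J$, are only nondecreasing and (5) holds with $\ge$.*

Under Proposition 2 there is no bus to test. Under Propositions 1 and 3 every bus passes with $R=\emptyset$; in the latter case, $V_i=\overline V_i$ gives $P_i(V)\ge0\ge\underline p_i$. The opposite choice, $R=\mathcal N^+\setminus\{i\}$, gives a condition that can be checked with one power flow per bus.

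**Corollary 1.** *Let all $f_i$ be strictly increasing, all injection bounds finite, and $M_{\mathcal N^+}$ positive definite. Suppose that some $V^\circ$ satisfies (3) and $P(V^\circ)=\underline p$ on $\mathcal N^+$.*

*For each $i$ with $\overline V_i<\infty$, define $K_i$ using $J=\mathcal N^+$ and $R=\mathcal N^+\setminus\{i\}$. Let $p^i$ equal $\underline p$ on $K_i\cup\{i\}$ and $\overline p$ on the rest of $\mathcal N^+$. There is a unique power flow solution $V^i\ge\underline V$ with injections $p^i$. If $V^i_i\le\overline V_i$ for each such $i$, then SOCP is exact.*

The corollary is proved in Appendix D. To guarantee a priori that upper bounds are irrelevant, as Proposition 2 requires, one would check the voltages with every bus at full output. Here the buses in $K_i\cup\{i\}$ are put at their minimum instead.

**Example 1.** Take a complete graph with equal conductances, $0\le\underline p_j\le\overline p_j<\infty$, and $\underline V_j=0.95V_0$. Let the cost be $p_0+\sum_{j\ge1}c_jp_j$ with all $c_j>10/19$. Then $h_j=1/2$, and $\beta_j=10/19$ gives $K_i=\mathcal N^+\setminus\{i\}$ and $p^i=\underline p$.

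Lemma 1 below, applied to the flat profile with no upper bounds, gives a solution $V^\circ\ge\underline V$ at $\underline p$. By Lemma 2, it lies below every feasible point. So *SOCP is exact whenever OPF is feasible, whatever the upper bounds are*.

These bounds can bind at a must-run generator. For $n=2$, $y_{ij}=V_0=1$, $\overline V_j=1.05$, $p_1\in[0,1]$, $c_1=0.6$ and $p_2=0.063$, the optimum is $(V_1,V_2)=(1.04,1.05)$.

### A. Proof of Theorem 1

Starting from a feasible point of SOCP, we curtail as much as the ratios $\beta_j$ allow and then raise the voltages as far as possible. The test forces the result to satisfy the power flow equations.

For $q\in\mathbb R^{\mathcal N^+}$, let $\mathcal F(q)$ be the set of $V$ that satisfy (3) and $P(V)\le q$ on $\mathcal N^+$. We need three lemmas, proved in Appendices A–C.

**Lemma 1.** *Let $R\subseteq\mathcal N^+$ and $q\in\mathbb R^R$, and fix the voltages outside $R$. The set of $V$ with $\underline V\le V\le\overline V$ and $P(V)\le q$ on $R$ is compact and closed under $\vee$. If nonempty, it has a greatest element $V$, and $V_j=\overline V_j$ for every $j\in R$ with $P_j(V)<q_j$.*

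In particular, if the upper bounds are taken to be infinite, the greatest element solves $P(V)=q$ on $R$.

**Lemma 2.** *Let $R\subseteq\mathcal N^+$ satisfy R2. Suppose that $q\ge\underline p$, $X,Y\ge\underline V$ and $P(X)\le q\le P(Y)$ on $R$. If $X\le Y$ at the outside neighbors of $R$, then $X\le Y$ on $R$.*

The third lemma describes one curtailment step. Write $e_j$ for the $j$th unit vector.

**Lemma 3.** *Let $q\ge\underline p$, $V\in\mathcal F(q)$ and $P_i(V)<q_i$. Let $R\subseteq\mathcal N^+\setminus\{i\}$ satisfy R1 and R2. Let $\Phi\le V$ satisfy $\Phi\ge\underline V$ and $P(\Phi)\le\underline p$ on $R$. Take $j\in R$ with $q_j>\underline p_j$, and extend $z:=M_R^{-1}e_j$ by zero outside $R$. For small $\epsilon>0$, the vectors*
$$V':=(V-\epsilon z)\vee\Phi,\qquad q':=q-\epsilon\underline V_je_j$$
*satisfy $q'\ge\underline p$, $V'\in\mathcal F(q')$ and $P_0(V')\le P_0(V)+\epsilon V_0h_j$.*

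Now let $(p,W)$ be feasible for SOCP.

*Step 1: maximal curtailment.* Let $\mathcal Q$ be the set of pairs $(q,V)$ such that $\underline p\le q\le p$ on $\mathcal N^+$, $q=p$ on $\mathcal N^+\setminus J$, $V\in\mathcal F(q)$, and
$$P_0(V)\le p_0+\sum_{j\in J}\beta_j(p_j-q_j). \tag{7}$$
By (4), taking $q=p$ on $\mathcal N^+$ and $V=V^W$ gives a member of $\mathcal Q$. The set is closed. It is bounded by Lemma 1 and the inequalities $P(V)\le q\le p$.

Choose a pair that minimizes $\sum_jq_j$. Replace $V$ by the greatest element of $\mathcal F(q)$, which preserves (7) by (1).

*Step 2: $P(V)=q$ on $\mathcal N^+$.* Suppose that $P_i(V)<q_i$. Lemma 1 gives $V_i=\overline V_i<\infty$, so $i\in J$. Moreover $q_i=\underline p_i$, since otherwise $q_i$ could be reduced within $\mathcal Q$.

Thus $P_i(V)<\underline p_i$. Since $i$ passes the test and $P(V)\le q\le\overline p$ on $\mathcal N^+$, some $j\in K_i$ must have $q_j>\underline p_j$.

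Take $\Phi$ from R3 and extend it by $V$ outside $R$. Closure under $\vee$ on $R$, together with (1) outside $R$, gives $V\vee\Phi\in\mathcal F(q)$. Hence $\Phi\le V$, and Lemma 3 applies. Because $V_0h_j\le\beta_j\underline V_j$, the pair $(q',V')$ satisfies (7). It lies in $\mathcal Q$ and has a smaller sum, a contradiction.

So $V$ is feasible for OPF.

*Step 3: the cost.* We claim that $C(P(V))<C(p)$ unless $P(V)=p$ on all of $\mathcal N$. If $P_0(V)\le p_0$, this follows from strict monotonicity. Otherwise some term of the sum in (7) is positive, and (5) gives
$$f_0(P_0(V))-f_0(p_0)\le c_0\sum_{j\in J}\beta_j(p_j-q_j)<\sum_{j\in J}\big(f_j(p_j)-f_j(q_j)\big).$$
Under the weak hypotheses, the same argument gives $C(P(V))\le C(p)$. In both cases there is no gap.

*Step 4: exactness.* Assume the strict hypotheses, and let $(p,W)$ be optimal. By Step 3, $P(V)=p$ on $\mathcal N$. Then $V^W\in\mathcal F(q)$, so $V^W\le V$. Also, (4) gives $P(V^W)\le P(V)$ on $\mathcal N$.

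By (1), if $V^W$ and $V$ agree at a bus, they agree at its neighbors. They agree at bus $0$, and therefore everywhere. Equality then holds in (4) at every bus, so $(p,W)$ is tight. ∎

## IV. An exact relaxation for tree networks

For a tree rooted at $0$, let $a(i)$ be the parent of $i$, let $D_i$ be the set of its strict descendants, and put $T_i=D_i\cup\{i\}$. Consider the following conditions.

- **B1** The network is a tree.
- **B2** All $f_i$, $i\in\mathcal N$, are nondecreasing.
- **B3** $\underline p$ is finite, and $M_{\mathcal N^+}$ is positive definite.
- **B4** Some $\Phi$ satisfying (3) has $P_j(\Phi)=\underline p_j$ at every $j\in\mathcal N^+$ not adjacent to the swing bus.

Condition B3 holds if the row sums of $L_{\mathcal N^+}^{-1}\operatorname{diag}(d)$ are below one. For a uniform lower bound $\underline V$, this asks only that the load currents $d_j\underline V$ cause voltage drops smaller than $\underline V$ itself.

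Condition B4 says that each feeder can carry its minimum injections within the voltage limits for *some* voltage at its first bus. That voltage need not be compatible with $V_0$, so voltage lower bounds may still bind in OPF.

**The sweep.** Visit the buses of $\mathcal N^+$, children before parents. At bus $i$, do the following.

1. Let $U_i$ be the minimum of $\overline V_i$ and the numbers $\sigma_c$ of the children $c$ of $i$. If $U_i=\infty$, set $\sigma_i=\infty$ and go to the next bus.
2. Find $X^i$ on $T_i$ such that $X^i_i=U_i$, and $X^i\ge\underline V$ and $P(X^i)=\underline p$ on $D_i$.
3. Set
$$\sigma_i:=U_i+\frac1{y_{i,a(i)}}\Big(\sum_{c:\,a(c)=i}y_{ic}(U_i-X^i_c)-\frac{\underline p_i}{U_i}\Big).$$

Extend $X^i$ by $X^i_{a(i)}:=\sigma_i$. The formula for $\sigma_i$ makes $P(X^i)=\underline p$ on all of $T_i$. The sweep solves at most $n$ power flows and does not depend on the costs or on $\overline p$.

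Let SOCP($U$) denote SOCP with $\overline V$ replaced by $U$.

**Theorem 2.** *Under B1–B4, the sweep is well defined and the following hold.*

*(a) Every feasible point of OPF satisfies $V\le U\le\overline V$ on $\mathcal N^+$. Thus replacing $\overline V$ by $U$ does not change OPF.*

*(b) If $V_0>\sigma_c$ for some child $c$ of the swing bus, then OPF is infeasible.*

*(c) Otherwise SOCP($U$) has no gap, and it is exact if all $f_i$ are strictly increasing.*

No uniformity of $\overline V$ and no sign condition on $\underline p$ is required.

**Example 2.** Take the path $0\sim1\sim2$ with unit conductances, $V_0=1$ and voltage limits $[0.95,1.05]$. Let $p_1\in[0,1]$ and $p_2=0.021$, and let the cost be $p_0+p_1/10$.

Condition B4 holds with $\Phi=(1.03,1.05)$. The sweep gives $U=(1.03,1.05)$ and $\sigma_1=1.01$. Hence SOCP($U$) is exact, and every feasible point of OPF costs at least $-0.03$.

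The original SOCP admits $W_{11}=W_{22}=1.1025$, $W_{01}=1.05$, $W_{12}=1.0815$, at cost $-0.04265$. It is therefore inexact.

Line limits, whose effect was left open in [1], can also be handled. Add $y_{i,a(i)}|V_i-V_{a(i)}|\le\overline I_i$ to OPF for $i\in\mathcal N^+$. As in [3], add to the relaxation
$$y_{i,a(i)}^2\big(W_{ii}+W_{a(i)a(i)}-2W_{i,a(i)}\big)\le\overline I_i^{\,2}. \tag{8}$$

**Theorem 3.** *Assume B1–B3, and suppose that some $V^\circ$ satisfies (3) and $P(V^\circ)=\underline p$ on $\mathcal N^+$. If*
$$\overline I_i\ge\sum_{m\in T_i}|\underline p_m|/\underline V_m,\qquad i\in\mathcal N^+, \tag{9}$$
*then SOCP($U$) with (8) has no gap relative to OPF with line limits. It is exact if all $f_i$ are strictly increasing.*

The theorem is proved in Appendix E. Condition (9) does not involve $\overline p$, so lines may be congested by reverse flow, even between buses with fixed injections.

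Finally, none of B1–B4 can simply be omitted.

**Theorem 4.** *Consider the problem of deciding whether an OPF instance with rational data and linear costs has a feasible point of cost at most a given rational number. For each of B1–B4, this problem is NP-hard on the instances satisfying the other three. When the omitted condition is B1, B2 or B3, this holds with $f_0(p_0)=p_0$ and only one finite voltage upper bound.*

The theorem is proved in Appendix F.

### A. Proof of Theorem 2

We show, by induction from the leaves, that the sweep is well defined at $i$ and that the following hold for every $V$ within the voltage limits on $T_i$.

- **S1** If $P(V)\ge\underline p$ on $D_i$, then $V_i\le U_i$.
- **S2** If $P(V)\ge\underline p$ on $T_i$, then $V_{a(i)}\le\sigma_i$.

Statement S1 follows from $V_i\le\overline V_i$ and from S2 at the children of $i$. No bus of $D_i$ is adjacent to $0$, so S1 applies to the vector in B4 and gives
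$$\underline V_i\le\Phi_i\le U_i. \tag{10}$$

If $U_i=\infty$, nothing more is needed at $i$. Otherwise, raise $\Phi_i$ to $U_i$. By (1), the resulting vector has $P\le\underline p$ on $D_i$. Lemma 1 with infinite upper bounds then gives $X^i$, which is unique by Lemma 2.

To prove S2, suppose that $V_{a(i)}>\sigma_i$. Lemma 2 on $T_i$ gives $X^i\le V$ there, and S1 then forces $V_i=U_i=X^i_i$. The inequality between $X^i$ and $V$ is strict at $a(i)$, so (1) yields $P_i(V)<P_i(X^i)=\underline p_i$. This is a contradiction, and the induction is complete.

Parts (a) and (b) follow from S1 and S2.

For (c), apply Theorem 1 with upper bounds $U$, $J=\mathcal N^+$ and $\beta=0$. Let $U_i<\infty$. The set $D_i$ satisfies R1 by B1, R2 by B3, and R3 by B4, (10) and (1). It has no line to the swing bus, so $h=0$ and $K_i=D_i$.

Let $V$ be as in Definition 3, with upper bounds $U$. Then $V_i=X^i_i$, and Lemma 2 gives $V\le X^i$ on $D_i$. Also $V_{a(i)}\le\sigma_i$: for $a(i)\ne0$ this follows from $U_{a(i)}\le\sigma_i$, and for $a(i)=0$ it is the hypothesis of (c). By (1),
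$$P_i(V)\ge P_i(X^i)=\underline p_i .$$
So every bus with $U_i<\infty$ passes the test. ∎

## V. Conclusion

We have given conditions under which the SOCP relaxation stays exact when must-run generation meets binding voltage upper bounds. In mesh networks, the condition is an a priori test that uses the costs. In tree networks satisfying B2–B4, a sweep enforces the test on every feasible instance without changing the problem, and dropping any one hypothesis leads to NP-hardness.

The mesh test is only sufficient, and the reductions show only weak NP-hardness. It remains to be seen how well the hard cases can be approximated, and whether a similar sweep exists for AC feeders.

## Appendix

### A. Proof of Lemma 1

The set is closed. Since the network is connected and $0\notin R$, the matrix $L_R$ is positive definite. The sum $\sum_{j\in R}P_j(V)$ equals $V_R^TL_RV_R$ plus a linear function of $V_R$, and it is at most $\sum_jq_j$. Hence the set is bounded.

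Let $X$ and $Y$ belong to the set, and let $j\in R$. If $X_j\ge Y_j$, then (1) gives $P_j(X\vee Y)\le P_j(X)\le q_j$. The other case is symmetric, so $X\vee Y$ belongs to the set. A maximizer of $\sum_{j\in R}V_j$ is therefore a greatest element.

Suppose that this element has $P_j(V)<q_j$ and $V_j<\overline V_j$. A small increase of $V_j$ preserves both inequalities and raises no other $P_m$. This contradicts maximality. ∎

### B. Proof of Lemma 2

Put $z_m=\max\{X_m-Y_m,0\}$ on $R$ and $z=0$ elsewhere. Then $z\ge X-Y$ on $R$ and at its neighbors. At any bus with $z_m>0$,
$$(Lz)_m\le(LX)_m-(LY)_m\le\frac{q_m}{X_m}-\frac{q_m}{Y_m}=\frac{-q_mz_m}{X_mY_m}\le d_mz_m .$$
Multiplying by $z_m$ and summing gives $z_R^TM_Rz_R\le0$. By R2, $z=0$. ∎

### C. Proof of Lemma 3

We have $z\ge0$, so $\Phi\le V'\le V$, and $V'=V$ outside $R$. Hence $V'$ satisfies (3). For small $\epsilon$ we have $q'\ge\underline p$. We check $P_m(V')\le q'_m$ for $m\in\mathcal N^+$ in four cases.

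1. If $m\notin R\cup\{i\}$, then $P_m(V')=P_m(V)$ by R1.
2. If $m=i$, the strict inequality $P_i(V)<q_i=q_i'$ persists for small $\epsilon$.
3. If $m\in R$ and $V'_m=\Phi_m$, then (1) gives $P_m(V')\le P_m(\Phi)\le\underline p_m\le q'_m$.
4. If $m\in R$ and $V'_m=V_m-\epsilon z_m$, use $V'\ge V-\epsilon z$ and $(Lz)_m=d_mz_m+(e_j)_m$ to obtain
$$(LV')_m\le\frac{q_m}{V_m}-\epsilon d_mz_m-\epsilon(e_j)_m .$$
Moreover,
$$\frac{q_m}{V_m}-\frac{q_m}{V'_m}=\frac{-q_m\,\epsilon z_m}{V_mV'_m}\le\epsilon d_mz_m .$$
Combining these and multiplying by $V'_m\ge\underline V_m$ gives $P_m(V')\le q_m-\epsilon V'_m(e_j)_m\le q'_m$.

Finally, since $M_R$ is symmetric,
$$P_0(V')-P_0(V)=V_0\sum_{m\in R}y_{0m}(V_m-V'_m)\le\epsilon V_0\sum_{m\in R}y_{0m}z_m=\epsilon V_0h_j .\qquad∎$$

### D. Proof of Corollary 1

The region $R=\mathcal N^+\setminus\{i\}$ satisfies R1 and R2. Raising $V^\circ_i$ to $\overline V_i$ gives a vector as in R3.

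Since $P(V^\circ)\le p^i$ on $\mathcal N^+$, Lemma 1 with infinite upper bounds gives $V^i$. It is unique by Lemma 2.

Suppose that some $V$ as in Definition 3 has $P_i(V)<\underline p_i$. Then $P(V)\le p^i$ on $\mathcal N^+$, so $V\le V^i$ by Lemma 2. Since $V^i_i\le\overline V_i=V_i$, the two vectors agree at $i$. Now (1) gives $P_i(V)\ge P_i(V^i)=\underline p_i$, a contradiction. Hence Theorem 1 applies. ∎

### E. Proof of Theorem 3

The vector $V^\circ$ verifies B4 and is feasible for OPF without line limits. By Theorem 2 and its proof, $V^\circ\le U$, and every bus with $U_i<\infty$ passes the test with $R=K_i=D_i$.

For any vector $x$, summing over a subtree gives
$$I_i(x):=y_{i,a(i)}(x_i-x_{a(i)})=\sum_{m\in T_i}(Lx)_m. \tag{11}$$

We repeat the proof of Theorem 1 with upper bounds $U$, $J=\mathcal N^+$ and $\beta=0$, adding to $\mathcal F(q)$ the one-sided constraints $I_i(V)\le\overline I_i$ for all $i\in\mathcal N^+$. These constraints are preserved by $\vee$, so a greatest element still exists. The vector $V^W$ satisfies them by (8), and $V^\circ$ satisfies them by (9) and (11). Step 1 thus yields a pair $(q,V)$ with $V\ge V^\circ$.

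In Step 2, suppose that $P_i(V)<q_i$. Minimality gives $q_i=\underline p_i$. Since $V_i$ cannot be raised, either $V_i=U_i$ or $I_i(V)=\overline I_i$.

We claim that some $j\in D_i$ has $q_j>\underline p_j$. If $V_i=U_i$, this follows from the test. If $I_i(V)=\overline I_i$ and there is no such $j$, then
$$\overline I_i=\sum_{m\in T_i}\frac{P_m(V)}{V_m}<\sum_{m\in T_i}\frac{\underline p_m}{V_m}\le\overline I_i ,$$
which is impossible.

Apply Lemma 3 with $R=D_i$ and $\Phi=V^\circ$. For $m\in D_i$, (11) gives
$$I_m(z)=\sum_{k\in T_m}\big(d_kz_k+(e_j)_k\big)\ge0,$$
and $I_m(z)=0$ for all other $m$. So $V-\epsilon z$ satisfies the added constraints, and hence so does $V'=(V-\epsilon z)\vee V^\circ$. Since $h=0$, the pair $(q',V')$ contradicts minimality.

Thus $P(V)=q\ge\underline p$ on $\mathcal N^+$. The limits in the other direction follow from
$$-I_i(V)=-\sum_{m\in T_i}\frac{q_m}{V_m}\le\sum_{m\in T_i}\frac{|\underline p_m|}{\underline V_m}\le\overline I_i .$$
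So $V$ is feasible for OPF with line limits. Steps 3 and 4 apply without change. ∎

### F. Proof of Theorem 4

We reduce from the NP-complete problem PARTITION: given positive integers $w_t$ with sum $S$, decide whether some subset sums to $S/2$. Unless stated otherwise, $V_0=1$, all voltage lower bounds are $1/4$, and only one bus, called $k$, has a finite upper bound.

**Omitting B1.** Put $x_1=1.02$, $x_2=1.03$, $\bar x=(x_1+x_2)/2$, and
$$\gamma=\frac{4x_1-2x_2-2}{3/x_1-1/x_2},\qquad\varphi(x)=2x-1-\frac\gamma x,\qquad\chi(x)=2\varphi(x)-x,\qquad\kappa=\chi(x_1).$$
Here $\gamma\approx0.0102$ and $\kappa\approx1.040$ are rational. Both $\varphi$ and $\chi$ are strictly increasing for $x>0$. The choice of $\gamma$ gives $\varphi(x_1)+\varphi(x_2)=2\kappa$.

For each $t$, create a path $0\sim g_t\sim b_t\sim k$ whose three lines have conductance $w_t$. Let the cost be $p_0$, and impose
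$$p_{g_t}=\gamma w_t,\qquad 0\le p_{b_t}\le w_t\varphi(x_2)\big(\chi(x_2)-\kappa\big),\qquad p_k=0,\qquad \overline V_k=\kappa .$$
Condition B2 is clear, and B3 holds because $d=0$. For B4, set all voltages on $\mathcal N^+$ equal to the root $x\in(1,1+\gamma)$ of $x(x-1)=\gamma$.

At a feasible point, write $\xi_t=V_{g_t}$ and $\eta=\kappa-V_k\ge0$. The power flow equations give $V_{b_t}=\varphi(\xi_t)>0$ and
$$p_{b_t}=w_t\varphi(\xi_t)\big(\chi(\xi_t)-\kappa+\eta\big),\qquad\sum_tw_t\varphi(\xi_t)=S(\kappa-\eta). \tag{12}$$
The bounds on $p_{b_t}$ imply $\xi_t\le x_2$ and $\eta\ge\chi(x_1)-\chi(\xi_t)$.

Let $\ell$ be the affine function that agrees with $\varphi$ at $x_1$ and $x_2$. It is strictly increasing, $\ell(\bar x)=\kappa$, and
$$\ell(x)-\varphi(x)=\frac{\gamma(x_1-x)(x_2-x)}{x\,x_1x_2}.$$
We claim that $\ell(\xi_t)-\varphi(\xi_t)\le\eta/2$. For $x_1\le\xi_t\le x_2$, the left side is nonpositive. For $\xi_t<x_1$,
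$$\eta\ge(x_1-\xi_t)\Big(3+\frac{2\gamma}{\xi_tx_1}\Big)\ge2\big(\ell(\xi_t)-\varphi(\xi_t)\big).$$

With (12), this gives $\sum_tw_t\ell(\xi_t)\le S(\kappa-\eta/2)$. Hence $\sum_tw_t\xi_t\le S\bar x$, that is,
$$p_0=\sum_tw_t(1-\xi_t)\ge S(1-\bar x).$$
Equality forces $\eta=0$ and $\xi_t\in\{x_1,x_2\}$ for all $t$, with total weight $S/2$ at each value. Conversely, any such assignment gives a feasible point with $V_k=\kappa$ that attains equality. So the cost $S(1-\bar x)$ is attainable exactly when a partition exists.

**Omitting B4.** In the preceding network, replace the end $0$ of the $t$th path by a new leaf $r_t$. Give it voltage limits $[1,1]$ and injection limits $[w_t(1-x_2),w_t]$. Join $k$ to a swing bus with $V_0=\kappa$ by a line of conductance $S$. Let the cost be $p_0+\sum_tp_{r_t}$.

The network is a tree, and B2 holds. The quadratic form of $M_{\mathcal N^+}$ is
$$\sum_tw_t\Big[z_k^2+(z_k-z_{b_t})^2+(z_{b_t}-z_{g_t})^2+(z_{g_t}-z_{r_t})^2-0.03\,z_{r_t}^2\Big].$$
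By the Cauchy–Schwarz inequality, $z_{r_t}^2$ is at most four times the sum of the first four squares. Hence B3 holds.

The second equation in (12) becomes $\sum_tw_t\varphi(\xi_t)=S(\kappa-2\eta)$, which only strengthens the previous estimate. The cost is $\kappa S\eta+\sum_tw_t(1-\xi_t)$. As before, it is at least $S(1-\bar x)$, and equality is attainable exactly when a partition exists.

**Omitting B2.** Let $\delta=1/50$. Join $k$ to the swing bus with conductance $S/2$, and to a leaf $t$ with conductance $w_t$ for each $t$. Impose
$$p_k=0,\qquad \overline V_k=1+\delta,\qquad 0\le p_t\le w_t\delta(1+2\delta).$$
Let the cost be $p_0-\sum_tp_t$. Conditions B1 and B3 hold, and the flat profile verifies B4.

At a feasible point, $V_t\le1+2\delta$. The currents $u_t=w_t(V_t-V_k)$ are nonnegative and satisfy
$$\sum_tu_t=-p_0=\tfrac S2(V_k-1)\le\tfrac{S\delta}2 .$$
The cost is therefore $-\sum_t(1+V_t)u_t\ge-(1+\delta)S\delta$. Equality holds exactly when $V_k=1+\delta$ and every $u_t\in\{0,w_t\delta\}$. Such a feasible point exists exactly when there is a partition.

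**Omitting B3.** Use the same star, now with $\overline V_k=1$, $p_k=S/2$, $p_t=-2w_t/9$, and cost $p_0$. Conditions B1 and B2 hold, and $\Phi_k=1$, $\Phi_t=2/3$ verifies B4.

The cost is $\frac S2(1-V_k)\ge0$, and it vanishes exactly when $V_k=1$. In that case the equations at the leaves say $V_t\in\{1/3,2/3\}$. The equation at $k$ reads $\sum_tw_t(1-V_t)=S/2$, which holds exactly when the leaves at voltage $1/3$ have total weight $S/2$. So zero cost is attainable exactly when a partition exists. ∎
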